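# Sharp Excess Risk Bounds for Decentralized Markov SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD with Markov chain sampling is usually analyzed through the spectral gap of the network and the mixing time of the chain. We show that these two parameters do not determine how well it generalizes, and we find the quantity that does. For $m$ workers with $n$ independent samples each and convex $\beta$-smooth losses, the worst-case excess population risk of the iterates is, up to absolute constants,

$$\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{mn}\sum_{i=1}^m\sum_{k=1}^n\frac{\eta\beta}{\eta\beta+1-\lambda_i}\cdot\frac{1}{1/T+1-\lambda_i\mu_k}.$$

Here $\lambda_i$ and $\mu_k$ are the eigenvalues of the gossip and transition matrices, $\eta$ is the stepsize, $T$ the horizon, $\sigma$ the noise level and $D$ the initial distance. The bounds match for every lazy gossip matrix and every symmetric chain when the workers share an index sequence. For independent chains they match when the chain is vertex-transitive, and up to one logarithm otherwise. For example, SGD along a random walk on a three-dimensional torus reaches the rate $1/\sqrt n$ in $\Theta(n)$ steps, where mixing-time analyses require about $n^{5/3}$. We also prove that decentralized Markov SGDA attains the optimal rate $1/\sqrt{mn}$ for the strong primal–dual risk, without strong concavity.

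## 1 Introduction

Stochastic gradient methods often read their training set in a dependent order. A token walking over a network, a crawler following links and a data loader that repeats examples all select samples through a Markov chain [Duchi et al., 2012; Sun et al., 2018]. When the data are spread over many workers, each worker follows such a chain and averages its model with those of its neighbors [Lian et al., 2017; Sun et al., 2023]. The resulting method is decentralized Markov SGD (DMc-SGD).

Its generalization has been studied by adding a stability bound to a bound on the optimization error. For one worker, Wang et al. [2022] obtain the rate $1/\sqrt n$ times a factor that grows with the mixing time. For $m$ workers, Wang et al. [2026] ask for sharp guarantees and state the bound

$$\mathcal O\Big(\frac1{\gamma\log T}+\frac{\sqrt{\log T}}{\sqrt T\log(1/\lambda(H))}\Big),\qquad T\asymp mn,$$

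where $\gamma$ is the spectral gap of the network and $\lambda(H)$ is the mixing rate of the chain. This bound decays only logarithmically, and no lower bound accompanies it. The basic question is therefore unanswered:

> *For a given network and a given sampling chain, what is the worst-case excess risk of DMc-SGD, and which properties of the two determine it?*

We answer it for smooth convex losses. The risk depends on how often the chain *returns* to a sample before the network has carried that sample's influence away. The time the chain needs to approach stationarity plays no separate role.

### 1.1 Differences and Technical Challenges

Mixing times enter earlier proofs because the iterates are compared with the empirical risk. We bypass the empirical risk. We bound the regret on the losses that are actually sampled, and convert it to population risk using the stability of a local average of models with respect to the sample about to be used.

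The lower bound is harder, because our quadratic instances recover the formula only up to a logarithm. To remove it we use a smoothed $\ell_\infty$ norm, whose gradient interferes with the process being measured. We control this interference through a Poisson equation for the product of the gossip and sampling chains, together with an approximate maximum principle that holds for every symmetric chain (Lemma 6).

### 1.2 Contributions

- **Sharp excess risk.** Theorems 1 and 2 give matching upper and lower bounds. The admissible stepsizes depend on neither the network nor the chain. Theorem 3 shows that averaging the iterates does not improve the rate for one worker, or when the network and the chain are vertex-transitive.
- **Exact iteration counts and optimality.** Corollary 1 determines how many iterations are needed for the rate $1/\sqrt{mn}$ (Table 1). Theorem 4 shows that on vertex-transitive chains no algorithm improves the network-independent part of the statistical error.
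- **Optimal strong risk for SGDA.** Theorem 5 gives the rate $1/\sqrt{mn}$ for the expected population duality gap. Wang et al. [2026] state a logarithmic rate for a weaker criterion.

| Network | Sampling chain | Earlier sufficient count | Necessary and sufficient (Corollary 1) |
|---|---|---|---|
| one worker | 3-D torus | $\tilde{\mathcal O}(n^{5/3})$ (a) | $\Theta(n)$ |
| one worker | 2-D torus | $\tilde{\mathcal O}(n^{2})$ (a) | $\Theta(n\log n)$ |
| one worker | cycle | $\tilde{\mathcal O}(n^{3})$ (a) | $\Theta(n^2)$ |
| expander | i.i.d. or 3-D torus | $\tilde{\mathcal O}(mn)$ (b) | $\Theta(n+(mn)^{3/4})$ |
| ring | i.i.d. or 3-D torus | $\tilde{\mathcal O}(m^3n)$ (b) | $\Theta(n+m^2+(mn)^{5/6})$ |

Table 1: Iterations needed for excess risk $\mathcal O(1/\sqrt{mn})$. All walks are lazy. (a) Mixing-time bounds with tuned stepsize [Duchi et al., 2012; Wang et al., 2022]. (b) Richards and Rebeschini [2020], for i.i.d. sampling and the gradient-then-consensus order.

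## 2 Related Work

**Generalization Analysis of D-SGD.** Stability analyses of decentralized SGD build on Hardt et al. [2016] and include Richards and Rebeschini [2020], Sun et al. [2021], Le Bars et al. [2024] and Zeng and Lei [2025]. Our Lemma 3 is a pathwise form of the recursion of Richards and Rebeschini and of Le Bars et al. Lei et al. [2021] and Zhu et al. [2023] bound the weak primal–dual risk of SGDA for convex–concave losses. Optimal strong risk is known for one-pass methods [Nemirovski et al., 2009] and for recursive regularization [Bassily et al., 2023].

**Network Dependence of D-SGD.** With fresh unbiased gradients, Koloskova et al. [2020] and Yuan et al. [2023] give upper and lower bounds in terms of the spectral gap, and Kluger et al. [2026] give a near-optimal algorithm. Vogels et al. [2022] and Takezawa et al. [2026] prove upper bounds involving the whole gossip spectrum. We take from Vogels et al. the idea of measuring distances in the norm of a local averaging matrix. These works do not treat the population risk under sample reuse.

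**Markov Chain Gradient Descent.** Mixing times are unavoidable when the observations themselves are dependent, or when losses are placed on the states adversarially [Nagaraj et al., 2020; Even, 2023]. Even also shows the role of hitting times in finite-sum optimization, and Hu et al. [2022] compare sampling schemes by asymptotic covariance. We use the model of Wang et al. [2022; 2026], in which the data are independent and the chain selects indices, so those lower bounds do not apply. Regret and stability were combined for repeated batches by Agarwal et al. [2020] and for random orders by Sherman et al. [2021].

## 3 Preliminaries

Worker $r\in[m]$ stores samples $Z_{1(r)},\dots,Z_{n(r)}$. All $N=mn$ samples are drawn independently from a distribution $\mathcal D$. The population risk $R(\mathbf w)=\mathbb E_{Z\sim\mathcal D}f(\mathbf w;Z)$ has a minimizer $\mathbf w^*\in\mathbb R^d$. Unmarked norms are Euclidean (Frobenius for matrices), and $c>0$ denotes an absolute constant.

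### 3.1 Decentralized SGD with Markov Sampling

All workers start at a point $\mathbf w^0$ with $\|\mathbf w^0-\mathbf w^*\|\le D$. At step $t$, worker $i$ selects an index $j_t(i)\in[n]$, independently of the data. We write $Z_{j_t(i)}$ for its sample with that index. The update has the consensus-then-gradient order:

$$\mathbf w^t(i)=\sum_{l=1}^mP_{il}\mathbf w^{t-1}(l)-\eta\nabla f(\mathbf w^{t-1}(i);Z_{j_t(i)}).\tag{1}$$

**Definition 1 (Excess Risk).** With $\bar{\mathbf w}=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathbf w^t(i)$, let

$$\mathcal E=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathbb E R(\mathbf w^t(i))-R(\mathbf w^*),\qquad \mathcal E_{\rm avg}=\mathbb ER(\bar{\mathbf w})-R(\mathbf w^*).$$

For convex losses, $\mathcal E_{\rm avg}\le\mathcal E$.

**Gossip Matrix.** The matrix $P$ is symmetric and stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$.

**Markov Chain Sampling.** For a symmetric transition matrix $H$ with eigenvalues $1=\mu_1\ge\dots\ge\mu_n$, put

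$$h_\ell=\frac1n\operatorname{tr}H^\ell,\qquad t_H=\sum_{k\ge2}\frac1{1-\mu_k}.$$

Thus $h_\ell$ is the probability of returning to the starting state after $\ell$ steps, and $t_H$ is Kemeny's constant. We call $H$ (or $P$) *homogeneous* if each of its powers has constant diagonal. This covers i.i.d. sampling and random walks on vertex-transitive graphs. The chains are *synchronized* if $j_t(1)=\dots=j_t(m)$ for all $t$.

## 4 Main Results

**Assumption 1 (Convexity and Smoothness).** Each $f(\cdot;Z)$ is convex with $\beta$-Lipschitz gradient.

**Assumption 2 (Bounded Noise).** $\|\nabla f(\mathbf w;Z)-\nabla R(\mathbf w)\|\le\sigma$ for all $\mathbf w$ and $Z$.

**Assumption 3 (Laziness).** $P_{ii}\ge1/2$ for all $i$.

**Assumption 4 (Reversibility).** Each $(j_t(i))_{t\ge1}$ is a Markov chain with transition matrix $H=H^\top$ and uniform initial law.

**Remark 1.** Losses that are $L$-Lipschitz satisfy Assumption 2 with $\sigma=2L$. Assumption 3 can be met on any graph by replacing $P$ with $(I+P)/2$. We require neither connectivity, irreducibility nor aperiodicity.

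### 4.1 Generalization Analysis for DMc-SGD

Define

$$\mathcal K=\frac1{mn}\sum_{i=1}^m\sum_{k=1}^n\frac{\eta\beta}{\eta\beta+1-\lambda_i}\cdot\frac1{1/T+1-\lambda_i\mu_k}.$$

**Theorem 1 (Upper Bound).** *Let Assumptions 1–3 hold and $\eta\le1/(6\beta)$. Let the index sequences have any joint law such that $\Pr(j_t(i)=j_{t+\ell}(i))\le h_\ell$ for all $i,t,\ell$, for some numbers $h_\ell$. Then*

$$\mathcal E\le\frac{D^2}{\eta T}+\frac{48\eta\sigma^2}{m}\sum_{i=1}^m\frac{\eta\beta}{\eta\beta+1-\lambda_i}\sum_{\ell=0}^Th_\ell\lambda_i^\ell.\tag{2}$$

*In particular, under Assumption 4,*

$$\mathcal E\le \frac{D^2}{\eta T}+192\,\eta\sigma^2\mathcal K.$$

**Remark 2.** Bound (2) also covers non-reversible chains, cyclic passes and random reshuffling. In $\mathcal K$, the terms with $i=1$ sum to at most $(T+t_H)/(mn)$. Here $T/(mn)$ is the classical stability term and $t_H/(mn)$ is the cost of sampling. Both decrease linearly in $m$. The remaining terms are the cost of decentralization.

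Let $\mathcal E^\star$ and $\mathcal E^\star_{\rm avg}$ be the suprema of $\mathcal E$ and $\mathcal E_{\rm avg}$ over all dimensions, distributions and losses that satisfy Assumptions 1–2 and $\|\mathbf w^0-\mathbf w^*\|\le D$. The matrices $P,H$ and the parameters $\eta,T$ are held fixed.

**Theorem 2 (Matching Lower Bound).** *Let Assumptions 3–4 hold and $16/(\beta T)\le\eta\le1/(6\beta)$. Suppose that the chains are synchronized, or that they are independent and $H$ is homogeneous. Then*

$$\mathcal E^\star\ge c\Big(\frac{D^2}{\eta T}+\eta\sigma^2\mathcal K\Big).$$

*For independent chains and arbitrary symmetric $H$, the same holds with $\mathcal K/\log(\eta\beta T)$ in place of $\mathcal K$.*

Smaller stepsizes make no progress: if $\eta<16/(\beta T)$, then $\mathcal E^\star_{\rm avg}\ge\beta D^2/256$ (Appendix D.1). The next theorem shows that the error cannot be removed by averaging over time and over workers.

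**Theorem 3 (Averaged Iterates).** *Let Assumptions 3–4 hold and $16/(\beta T)\le\eta\le1/(6\beta)$, with synchronized or independent chains. If $m=1$, or if both $P$ and $H$ are homogeneous, then*

$$\mathcal E^\star_{\rm avg}\ge c\Big(\frac{D^2}{\eta T}+\eta\sigma^2\mathcal K\Big).$$

We can now determine the cost of reaching the optimal statistical rate.

**Corollary 1 (Iteration Complexity).** *Let Assumptions 1–4 hold with $\beta=\sigma=D=1$. Let the chains be synchronized, or independent with $H$ homogeneous. Put*

$$\Phi(T)=\sum_{i,k}\frac1{\big(1+T(1-\lambda_i)/\sqrt N\big)\big(1+T(1-\lambda_i\mu_k)\big)}.$$

- *If $T\ge6\sqrt N$, then $\eta=\sqrt N/T$ gives $\mathcal E^\star=\mathcal O(\Phi(T)/\sqrt N)$.*
- *If some $\eta\le1/6$ gives $\mathcal E^\star\le C/\sqrt N$, where $C\ge1$ and $\sqrt N>256C$, then $T\ge\sqrt N/(3C)$ and $\Phi(T)=\mathcal O(C^3)$.*

Table 1 follows by evaluating $\Phi$ (Appendix E). We next compare DMc-SGD with algorithms that have unlimited memory, computation and communication.

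**Theorem 4 (Lower Bound for All Algorithms).** *Let Assumption 4 hold with $H$ homogeneous, and put $g_T=\sum_{\ell=0}^Th_\ell$. Any algorithm that sees only the samples visited in the first $T$ steps has worst-case expected excess risk at least*

$$c\min\Big\{\beta D^2,\ \sigma D\sqrt{\frac{g_T}{mT}}\Big\}.$$

**Remark 3.** The $i=1$ term of (2) is $48\eta\sigma^2g_T/m$. Balancing it against $D^2/(\eta T)$ gives $\sigma D\sqrt{g_T/(mT)}$. In particular, one-worker Markov SGD is minimax optimal on each homogeneous chain whenever $\beta D^2/T\le\sigma D\sqrt{g_T/T}\le\beta D^2$.

### 4.2 Generalization Analysis for DMc-SGDA

Let $\mathbf u=(\mathbf w,\mathbf v)$ range over a compact convex set $\mathcal W\times\mathcal V$ of diameter $D$, with Euclidean projection $\Pi$. Put $R(\mathbf w,\mathbf v)=\mathbb Ef(\mathbf w,\mathbf v;Z)$ and $g(\mathbf u;Z)=(\nabla_{\mathbf w}f,-\nabla_{\mathbf v}f)$.

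**Assumption 5.** Each $f(\cdot,\cdot;Z)$ is convex–concave, and $g(\cdot;Z)$ is $\beta$-Lipschitz with norm at most $L$.

Starting from a common point $\mathbf u^0\in\mathcal W\times\mathcal V$, DMc-SGDA computes

$$\mathbf u^t(i)=\Pi\Big(\sum_lP_{il}\mathbf u^{t-1}(l)-\eta g(\mathbf u^{t-1}(i);Z_{j_t(i)})\Big),\qquad(\bar{\mathbf w},\bar{\mathbf v})=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathbf u^{t-1}(i).$$

**Definition 2 (Strong Primal–Dual Risk).**

$$\Delta^{\rm s}=\mathbb E\Big[\max_{\mathbf v\in\mathcal V}R(\bar{\mathbf w},\mathbf v)-\min_{\mathbf w\in\mathcal W}R(\mathbf w,\bar{\mathbf v})\Big].$$

This dominates both the weak primal–dual risk, in which the maximum and minimum are outside the expectation, and the excess primal risk.

**Theorem 5 (Strong PD Population Risk).** *Let Assumptions 3–5 hold and put $\Gamma=\frac1m\sum_{\ell=0}^Th_\ell\operatorname{tr}P^\ell$. If $\eta\le1/(2\beta\sqrt T)$, then*

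$$\Delta^{\rm s}\le\frac{D^2}{\eta T}+96\,\eta L(L+\beta D)\Gamma.$$

*The stepsize $\eta=D/\big(2(L+\beta D)\sqrt{T\Gamma}\big)$ gives*

$$\Delta^{\rm s}=\mathcal O\bigg(\frac{(L+\beta D)D}{\sqrt{mn}}\sqrt{1+\frac{t_{P\otimes H}}T}\bigg).$$

**Remark 4.** The rate $1/\sqrt{mn}$ is reached once $T$ exceeds Kemeny's constant of $P\otimes H$, which is at most $t_P+2mt_H$. This rate cannot be improved even for minimization [Nemirovski and Yudin, 1983]. The same classical bound rules out the non-smooth rate $\tilde{\mathcal O}((mn)^{-3/2})$ stated in Theorem 4 of Wang et al. [2026]. We use no result of that paper.

## 5 Conclusion

For smooth convex losses, the excess risk of DMc-SGD is determined by the return probabilities of the product of the gossip and sampling chains. Three cases remain open: the logarithm for independent inhomogeneous chains, the lower bound for the averaged iterate when $m>1$ and $P$ or $H$ is inhomogeneous, and non-smooth losses.

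# Appendix

## A Technical Tools

Throughout, we write

$$\alpha=\eta\beta,\qquad\varepsilon=1/T,\qquad\gamma_i=1-\lambda_i,\qquad\delta_{ik}=1-\lambda_i\mu_k.$$

Laziness gives $P\succeq0$, and $P^{\ell}\le2P^{\ell+1}$ entrywise. In particular $\delta_{ik}\ge\gamma_i$ and $\delta_{ik}\ge(1-\mu_k)/2$.

For a stochastic matrix $A$ and $a>0$, the matrix $a(aI+I-A)^{-1}=\sum_{\ell\ge0}a(1+a)^{-\ell-1}A^\ell$ is a convex combination of powers of $A$.

For $z\in[-1,1]$ we have $\varepsilon\sum_{\ell=0}^Tz^\ell\le2$ and $(1-z)\sum_{\ell=0}^Tz^\ell\le2$. Hence

$$\sum_{\ell=0}^Tz^\ell\le\frac4{\varepsilon+1-z}.\tag{3}$$

**Lemma 1** [Nesterov, 2004; Hardt et al., 2016]. *If $\psi$ is convex and $\beta$-smooth on $\mathbb R^d$, then*

$$\tfrac1{2\beta}\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\le\tfrac\beta2\|x-y\|^2.$$

*Moreover, $\|\nabla\psi\|^2\le2\beta(\psi-\inf\psi)$, and $x\mapsto x-\eta\nabla\psi(x)$ is nonexpansive for $0\le\eta\le2/\beta$.*

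**Lemma 2** [Kakade et al., 2012]. *If a closed proper function $\psi$ is $1$-strongly convex for a norm, then $x\mapsto\max_p\{\langle p,x\rangle-\psi(p)\}$ is convex and $1$-smooth for the dual norm. Its gradient is the maximizer.*

## B Stability Bound

**Lemma 3.** *Fix the index sequences. Consider the recursion*

$$\mathbf u^t(i)=\Pi\Big(\sum_lP_{il}\mathbf u^{t-1}(l)-\eta g_{(i,j_t(i))}(\mathbf u^{t-1}(i))\Big),$$

*where $\Pi$ is nonexpansive and each map $\mathbf u\mapsto\mathbf u-\eta'g_a(\mathbf u)$, $0\le\eta'\le2\eta$, is $\rho$-Lipschitz with $\rho\ge1$. Let $\tilde{\mathbf u}^t$ be the run in which one field $g_{(r,k)}$ is changed by at most $\sigma$ at every point. Then*

$$\|\mathbf u^t(i)-\tilde{\mathbf u}^t(i)\|\le\rho^t\eta\sigma\sum_{s=1}^t\mathbb I_{[j_s(r)=k]}(P^{t-s})_{ir}.$$

*Proof.* Write the argument of $\Pi$ as $\sum_{l\ne i}P_{il}\mathbf u(l)+P_{ii}\big(\mathbf u(i)-\frac\eta{P_{ii}}g(\mathbf u(i))\big)$, and note that $\eta/P_{ii}\le2\eta$. The distances $d_t(i)$ between the two runs therefore satisfy

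$$d_t(i)\le\rho\sum_lP_{il}d_{t-1}(l)+\eta\sigma\,\mathbb I_{[i=r,\ j_t(r)=k]}.$$

Unroll this from $d_0=0$. ∎

## C Excess Risk of DMc-SGD (Proof of Theorem 1)

Let $\Delta=I-P$ and $M=4\alpha(4\alpha I+\Delta)^{-1}$. The matrix $M$ is stochastic, $0\preceq\Delta,M\preceq I$, and

$$\Delta M=4\alpha(I-M)\succeq4\alpha(I-M)^2.\tag{4}$$

Let $U^t$ have rows $\mathbf w^t(i)-\mathbf w^*$, and put $\|U\|_M^2=\langle U,MU\rangle$. Define the local averages $\mathbf y^t(i)=\sum_lM_{il}\mathbf w^t(l)$.

**Step 1: a regret inequality for the local averages.** Fix $t$ and write $U=U^t$ and $f_i=f(\cdot;Z_{j_{t+1}(i)})$. Let $G$ and $G^*$ have rows $\nabla f_i(\mathbf w^t(i))$ and $\nabla f_i(\mathbf w^*)$. Since $U^{t+1}=U-\Delta U-\eta G$,

$$\|U^{t+1}\|_M^2=\|U\|_M^2-2\langle\Delta U,MU\rangle-2\eta\langle G,MU\rangle+\|\Delta U+\eta G\|_M^2.$$

Cauchy–Schwarz with weights $\frac23,\frac16,\frac16$ gives

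$$\|\Delta U+\eta G\|_M^2\le\tfrac32\langle\Delta U,MU\rangle+6\eta^2\|G-G^*\|^2+6\eta^2\|G^*\|_M^2.$$

Apply the lower inequality of Lemma 1 to the pair $(\mathbf w^t(i),\mathbf w^*)$ and the upper one to $(\mathbf w^t(i),\mathbf y^t(i))$. This gives

$$\langle G,MU\rangle\ge\sum_i\big[f_i(\mathbf y^t(i))-f_i(\mathbf w^*)\big]+\tfrac1{2\beta}\|G-G^*\|^2-\tfrac\beta2\|U-MU\|^2.$$

Combining these with (4) and $6\eta^2\le\eta/\beta$,

$$2\eta\sum_i\big[f_i(\mathbf y^t(i))-f_i(\mathbf w^*)\big]+\alpha\|U-MU\|^2\le\|U^t\|_M^2-\|U^{t+1}\|_M^2+6\eta^2\|G^*\|_M^2.\tag{5}$$

Given the indices, the rows of $G^*$ are independent and centered. Hence $\mathbb E\|G^*\|_M^2\le\sigma^2\operatorname{tr}M$.

**Step 2: from sampled losses to population risk.** Condition on the indices and let $k=j_{t+1}(i)$. Let $\tilde{\mathbf y}^t(i)$ come from the run in which the loss $f(\cdot;Z_{k(i)})$ is replaced by $R$. It is independent of $Z_{k(i)}$, so $\mathbb E(R-f_i)(\tilde{\mathbf y}^t(i))=0$. The function $R-f_i$ is $\sigma$-Lipschitz and $M$ has nonnegative entries. Lemma 3 with $\rho=1$, averaged over the indices, therefore gives

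$$\mathbb E(R-f_i)(\mathbf y^t(i))\le\eta\sigma^2\sum_{s=1}^th_{t+1-s}(MP^{t-s})_{ii}\le2\eta\sigma^2\sum_{\ell=1}^th_\ell(MP^\ell)_{ii}.\tag{6}$$

**Step 3: summation.** Lemma 1 and Young's inequality give, for all $\mathbf w,\mathbf y$,

$$R(\mathbf w)-R(\mathbf w^*)\le2[R(\mathbf y)-R(\mathbf w^*)]+\beta\|\mathbf w-\mathbf y\|^2.$$

Together with (5), (6) and $h_0\ge1$, this yields for $0\le t\le T$

$$\eta\sum_i\mathbb E[R(\mathbf w^t(i))-R(\mathbf w^*)]\le\mathbb E\|U^t\|_M^2-\mathbb E\|U^{t+1}\|_M^2+6\eta^2\sigma^2\sum_{\ell=0}^Th_\ell\operatorname{tr}(MP^\ell).$$

Sum over $t$, drop the nonnegative $t=0$ term on the left, and divide by $\eta mT$. We have $\|U^0\|_M^2\le mD^2$ and $T+1\le2T$, and the eigenvalues of $M$ are at most $4\alpha/(\alpha+\gamma_i)$. This proves (2). Under Assumption 4 we may take $h_\ell=\frac1n\sum_k\mu_k^\ell$, and (3) gives the second claim. ∎

## D Lower Bounds

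In D.1–D.4 we assume $16\varepsilon\le\alpha\le1/6$ unless stated otherwise, so $T\ge96$. Define

$$V(a)=\frac1N\sum_{i,k}\frac a{(a+\gamma_i)(a+\delta_{ik})},\qquad\kappa=\frac1N\sum_{i,k}\frac\alpha{(\alpha+\delta_{ik})(\varepsilon+\delta_{ik})}.$$

Since $\alpha+\delta_{ik}\le(\varepsilon+\delta_{ik})+(\alpha+\gamma_i)$,

$$\mathcal K\le V(\alpha)+\kappa.\tag{7}$$

It suffices to give a separate instance for each of $D^2/(\eta T)$, $\eta\sigma^2V(\alpha)$ and $\eta\sigma^2\kappa$.

### D.1 The instances

For the first term, take the noiseless loss $\frac a2(w-D)^2$ with $w^0=0$ and $a=\min\{\beta,1/(2\eta T)\}$. All iterates lie in $[0,D/2]$. So for every $\eta>0$,

$$\mathcal E^\star\ge\mathcal E_{\rm avg}^\star\ge\min\Big\{\frac{\beta D^2}8,\frac{D^2}{16\eta T}\Big\}.\tag{8}$$

For the other terms let $d=N^2$. Call $F:\mathbb R^d\times\mathbb R\to[0,\infty)$ *admissible* if it is convex and $\alpha$-smooth, vanishes at $0$, and is invariant under signed permutations of its first $d$ coordinates. The last coordinate is used only in D.4. Let $Z$ be uniform on the $2d$ signed coordinate vectors of $\mathbb R^d\times\{0\}$, and put

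$$f(\mathbf w;Z)=\eta\sigma^2F\Big(\frac{\mathbf w}{\eta\sigma}\Big)-\sigma\langle Z,\mathbf w\rangle,\qquad\mathbf w^0=\mathbf w^*=0.$$

Assumptions 1 and 2 hold.

With probability at least $1/2$, the $N$ samples lie on distinct coordinate axes. Condition on such a dataset. By invariance, we may assume that $Z_{k(r)}$ is the positive unit vector of a coordinate labelled $(r,k)$. Writing $\mathbf w^t(i)=\eta\sigma(x^t(i),y^t(i))$, update (1) gives

$$x^t(i)=\sum_lP_{il}x^{t-1}(l)+e^t(i)-p^{t-1}(i),\tag{9}$$

where $e^t(i)$ is the unit vector of coordinate $(i,j_t(i))$ and $p^t(i)=\nabla_xF(x^t(i),y^t(i))$.

Let $\bar{\mathbb E}$ denote expectation over the chains followed by the average over $i$. Put $\varphi_t=\bar{\mathbb E}F(x^t(i),y^t(i))$ and $\bar\varphi=\frac1T\sum_{t=1}^T\varphi_t$. Let $(\bar x,\bar y)$ be the average of the iterates over $1\le t\le T$ and $i$. Since $F\ge0$,

$$\mathcal E^\star\ge\tfrac12\eta\sigma^2\bar\varphi,\qquad\mathcal E_{\rm avg}^\star\ge\tfrac12\eta\sigma^2\,\mathbb EF(\bar x,\bar y).\tag{10}$$

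### D.2 The term $V$

**Lemma 4.** *Let $0<a\le1/6$ and $\theta=1-a$, and define $z^t=\theta Pz^{t-1}+e^t$ with $z^0=0$.*

1. *If $t\ge2/a$, then $\bar{\mathbb E}\|z^t(i)\|^2\ge V(a)/(8a)$.*
2. *If every $p^t(i)$ in (9) equals $x^t(i)$ times a scalar in $[0,a/2]$, then $x^t\ge z^t\ge0$ coordinatewise.*

*Proof.* Coordinate $(r,k)$ of $z^t(i)$ is $\sum_{s=0}^{t-1}\theta^s(P^s)_{ir}\mathbb I_{[j_{t-s}(r)=k]}$. Therefore

$$\mathbb E\|z^t(i)\|^2=\sum_{s,s'=0}^{t-1}\theta^{s+s'}(P^{s+s'})_{ii}\,h_{|s-s'|}.\tag{11}$$

All terms are nonnegative. Let $q=\lfloor1/a\rfloor$, so that $\theta^q\le e^{-5/6}<1/2$. Keep only the terms with $s'=s+\ell$ and $0\le s,\ell<q$, and average over $i$:

$$\bar{\mathbb E}\|z^t(i)\|^2\ge\frac1N\sum_{i,k}\sum_{s<q}(\theta\lambda_i)^{2s}\sum_{\ell<q}(\theta\lambda_i\mu_k)^\ell\ge\frac1N\sum_{i,k}\frac1{4(a+\gamma_i)}\cdot\frac1{2(a+\delta_{ik})}.$$

Part 2 follows by induction, because $P_{ii}-a/2\ge\theta P_{ii}$. ∎

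Take $F=\frac a4\|x\|^2$ with $8\varepsilon\le a\le\alpha$. At least half of the times satisfy $t\ge2/a$, so Lemma 4 gives

$$\bar\varphi\ge V(a)/64.\tag{12}$$

The choice $a=\alpha$ settles the term $V(\alpha)$. Moreover, since $\gamma_i\le\delta_{ik}$,

$$\int_{8\varepsilon}^\alpha V(a)\frac{da}a\ge\frac1N\sum_{i,k}\frac{\alpha-8\varepsilon}{(\alpha+\delta_{ik})(8\varepsilon+\delta_{ik})}\ge\frac\kappa{16}.$$

Hence some $a\in[8\varepsilon,\alpha]$ has $V(a)\ge\kappa/(16\log(\alpha T))$. With (7), (8), (10) and (12), this proves the last sentence of Theorem 2.

### D.3 The term $\kappa$ (Proof of Theorem 2)

Let $Q=P\otimes H$, indexed by $[m]\times[n]$, and define

$$B=\alpha(\alpha I+I-Q)^{-1},\qquad K=(\varepsilon I+I-Q)^{-1}B.$$

Then $\operatorname{tr}K=N\kappa$. Both $B$ and $\varepsilon K$ are convex combinations of powers of $Q$. Also $0\preceq\varepsilon K\preceq B\preceq I$, and $B^2\preceq\alpha K$ because $\varepsilon\le\alpha$.

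For an $N\times N$ matrix $A$, let $A[t,i]$ be the random vector whose $(r,k)$ coordinate is $A\big((i,j_t(r)),(r,k)\big)$, with all other coordinates zero. Since each $j_t(r)$ is uniform,

$$\bar{\mathbb E}\|A[t,i]\|^2=\|A\|^2/N,\qquad\bar{\mathbb E}\langle A[t,i],e^t(i)\rangle=\operatorname{tr}A/N.\tag{13}$$

If $A$ is a convex combination of powers of $Q$, then $A[t,i]$ is a probability vector, because $\sum_{r,k}(P^\ell)_{ir}(H^\ell)_{j_t(r),k}=1$. Put

$$\Lambda_t(A)=\bar{\mathbb E}\langle A[t,i],x^t(i)\rangle,\qquad\Lambda_0=0,\qquad\pi_t=\bar{\mathbb E}\langle K[t,i],p^{t-1}(i)\rangle.$$

The next identity uses the Poisson equation method of stochastic approximation [Benveniste et al., 1990].

**Lemma 5.** *Let the chains be synchronized or independent. For $1\le t\le\tau\le T$, put $A_t=\varepsilon(\tau-t)B+(1-\varepsilon(\tau-t))\varepsilon K$. Then $\|A_t[t,i]\|_1=1$, $\|A_t\|^2\le N\alpha\kappa$, and*

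$$\sum_{t=1}^\tau\Lambda_t(A_t)=\sum_{t=1}^\tau\varepsilon(\tau-t+1)(\kappa-\pi_t).$$

*Proof.* The matrix $A_t$ is a convex combination of $B$ and $\varepsilon K$, so $0\preceq A_t\preceq B$. This gives the first two claims.

By the Markov property, for $t\ge2$ the conditional expectation of $\sum_iP_{il}K[t,i]$ given all indices before time $t$ is $(QK)[t-1,l]$. Hence (9) and (13) give

$$\Lambda_t(K)=\Lambda_{t-1}(QK)+\kappa-\pi_t.$$

This also holds for $t=1$, since $x^0=0$. Because $(I-Q)K=B-\varepsilon K$, it can be rewritten as

$$\Lambda_t(K)-\Lambda_{t-1}(K)+\Lambda_{t-1}(B-\varepsilon K)=\kappa-\pi_t.$$

Multiply by $\varepsilon(\tau-t+1)$ and sum by parts. ∎

To bound $\pi_t$, we would like each row of $K$ to be largest on the diagonal. This need not hold for inhomogeneous chains. The next lemma shows that the exceptions have small total energy.

**Lemma 6 (Approximate Maximum Principle).** *Let $K^>$ keep the entries of $K$ with $K(a,b)>4K(a,a)$ and set the others to zero. Then $\|K^>\|^2\le\frac4\alpha\operatorname{tr}K$.*

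*Proof.* Consider the inner product

$$\mathcal Q(u,v)=\langle u,(\varepsilon I+I-Q)v\rangle=\varepsilon\langle u,v\rangle+\tfrac12\sum_{a,a'}Q(a,a')(u_a-u_{a'})(v_a-v_{a'}).$$

The column $K_a$ of $K$ satisfies $\mathcal Q(v,K_a)=(Bv)_a$ for every $v$. In particular $\mathcal Q(K_a,K_a)=(BK)(a,a)\le K(a,a)$.

Fix $b$ and let $u=K_b\ge0$. Take any $a$ with $u_a>4K(a,a)$, and let $v$ be the coordinatewise minimum of $u$ and the number $u_a$. Truncation is monotone and $1$-Lipschitz, and $B$ is stochastic, so

$$\mathcal Q(v,v)\le\mathcal Q(v,u)=(Bv)_b\le u_a.$$

By Cauchy–Schwarz,

$$(Bv)_a=\mathcal Q(v,K_a)\le\sqrt{u_aK(a,a)}\le u_a/2.$$

Therefore $\sum_{a'}B(a,a')(u_a-u_{a'})_+=u_a-(Bv)_a\ge u_a/2$. Square this, apply Jensen's inequality, and sum over all such $a$:

$$\sum_aK^>(a,b)^2\le4\sum_{a,a'}B(a,a')(u_a-u_{a'})_+^2=4\langle u,(I-B)u\rangle.$$

Since $I-B\preceq(I-Q)/\alpha$, the right side is at most $\frac4\alpha\mathcal Q(u,u)\le\frac4\alpha K(b,b)$. Sum over $b$. ∎

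*Proof of Theorem 2.* Take

$$F(x)=\max_{\|p\|_1\le1/8}\Big\{\langle p,x\rangle-\frac{\|p\|^2}{2\alpha}\Big\}.$$

By Lemmas 1 and 2, $F$ is admissible, $\|\nabla F\|_1\le1/8$ and $\|\nabla F\|^2\le2\alpha F$.

If the chains are synchronized or $H$ is homogeneous, the diagonal entry of $K$ at $(i,j_t(r))$ does not depend on $r$. Its mean under $\bar{\mathbb E}$ is $\kappa$. All coordinates of $(K-K^>)[t,i]$ lie between zero and four times this entry. Using Hölder's inequality for $K-K^>$, and Cauchy–Schwarz with (13) and Lemma 6 for $K^>$, we get

$$\pi_t\le\frac\kappa2+\sqrt{\frac{4\kappa}\alpha}\sqrt{2\alpha\varphi_{t-1}}=\frac\kappa2+\sqrt{8\kappa\varphi_{t-1}}.$$

Now let $\tau=T$. Choosing $p=A_t[t,i]/8$ in the definition of $F$ gives $\varphi_t\ge\Lambda_t(A_t)/8-\kappa/128$. The weights $\varepsilon(T-t+1)$ lie in $[0,1]$ and have mean at least $1/2$. Lemma 5, Jensen's inequality and $\varphi_0=0$ therefore yield

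$$\bar\varphi\ge\frac18\Big(\frac\kappa4-\sqrt{8\kappa\bar\varphi}\Big)-\frac\kappa{128}=\frac{3\kappa}{128}-\sqrt{\frac{\kappa\bar\varphi}8}.$$

This forces $\bar\varphi\ge\kappa/512$. Combine it with (7), (8), (10) and (12). ∎

### D.4 Averaged iterates (Proof of Theorem 3)

Let $\tau=\lfloor T/2\rfloor$.

**One worker.** Take $F=\|x\|^2/(4T)$. Then $x^t\ge\frac12\sum_{s\le t}e^s$ coordinatewise. Hence $\bar x\ge\frac14\sum_{s\le\tau}e^s\ge z^\tau/4$, with $z$ as in Lemma 4 for $a=8\varepsilon$. That lemma gives $\mathbb EF(\bar x)\ge V(8\varepsilon)/4096$. When $m=1$ we have $V(8\varepsilon)\ge\mathcal K/8$, so (8) and (10) prove the claim.

**Homogeneous $P$ and $H$.** We first need a moment bound, proved in the manner of Kac's formula for occupation times.

**Lemma 7.** *If $H$ is homogeneous, then $\mathbb E\|z^t(i)\|\ge\big(\mathbb E\|z^t(i)\|^2/12\big)^{1/2}$.*

*Proof.* For one chain and finitely many weights $c_s\ge0$, let $\Psi=\sum_{s,s'}c_sc_{s'}\mathbb I_{[j_s=j_{s'}]}$. Put

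$$a_s=\sum_{s'}c_{s'}h_{|s-s'|},\qquad O_s=\sum_{s':\,a_{s'}\le a_s}c_{s'}\mathbb I_{[j_{s'}=j_s]}.$$

Then $\mathbb E\Psi=\sum_sc_sa_s$ and $\Psi\le2\sum_sc_sO_s$.

By homogeneity, the chain is in the same state at times $t_1\le t_2\le t_3$ with probability $h_{t_2-t_1}h_{t_3-t_2}$. Expand $\mathbb EO_s^2$ as a sum over $s',s''$, and split it according to which of $s,s',s''$ is the middle time. Each of the three parts is at most $a_s^2$, because $a_{s'},a_{s''}\le a_s$. Minkowski's inequality now gives $(\mathbb E\Psi^2)^{1/2}\le\sqrt{12}\,\mathbb E\Psi$.

The variable $\|z^t(i)\|^2$ is a sum of $m$ such forms, so by Minkowski's inequality it satisfies the same bound. Conclude with Hölder's inequality in the form $\mathbb E\Psi\le(\mathbb E\Psi^{1/2})^{2/3}(\mathbb E\Psi^2)^{1/3}$. ∎

We now use the last coordinate to turn fluctuations into a bias that survives averaging. Lower bounds for local SGD exploit a similar effect [Glasgow et al., 2022].

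Let $\nu$ be a norm on $\mathbb R^d$ that is invariant under signed permutations, and suppose that its dual norm $\nu_*$ makes $\nu_*^2/2$ a $(1/\alpha)$-strongly convex function. With $Y=\sqrt{\alpha/2}\,y$, define

$$F(x,y)=\frac{Y^2}2+\max_{(p,b):\ \nu_*(p)\le b}\Big\{\langle p,x\rangle-bY-\frac{b^2}2-\frac{\nu_*(p)^2}2\Big\}.$$

By Lemma 2, the maximum is $1$-smooth for the norm $(\alpha\|x\|^2+Y^2)^{1/2}$. Thus $F$ is $\alpha$-smooth in $(x,y)$. It is admissible, and $F\ge Y^2/2$.

If $Y\ge0$, the maximizer satisfies

$$\nu_*(p)=b=\tfrac12(\nu(x)-Y)_+,\qquad\langle p,x\rangle=b\,\nu(x).$$

The last coordinate evolves by

$$Y^t(i)=\sum_lP_{il}Y^{t-1}(l)-\tfrac\alpha2Y^{t-1}(i)+\tfrac\alpha2b^{t-1}(i),$$

so it stays nonnegative.

Let $X_t,Y_t,b_t$ be the means of $\nu(x^t(i)),Y^t(i),b^t(i)$ under $\bar{\mathbb E}$, and let $\bar Y=\frac1T\sum_{t=1}^TY_t$. Then $b_{t-1}=Y_{t-1}+\frac2\alpha(Y_t-Y_{t-1})$. Summation by parts gives

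$$\sum_{t=1}^T\varepsilon(T-t+1)b_{t-1}\le T\bar Y+\frac2\alpha\bar Y\le2T\bar Y.$$

The weights are at least $1/2$ for $t-1\le\tau$, and $X_t\le Y_t+2b_t$. Hence

$$\sum_{t=0}^\tau b_t\le4T\bar Y,\qquad\sum_{t=1}^\tau X_t\le9T\bar Y.\tag{14}$$

By Jensen's inequality, $\mathbb EF(\bar x,\bar y)\ge\bar Y^2/2$. We bound $\bar Y$ from below for two choices of norm.

*First norm: $\nu(x)=\sqrt\alpha\|x\|$.* Here $p=(\alpha b/\nu(x))x$ with $b\le\nu(x)/2$, so part 2 of Lemma 4 applies with $a=\alpha$. By homogeneity of $P$, (11) does not depend on $i$. Lemmas 4 and 7 give $X_t\ge\sqrt{V(\alpha)/96}$ for $t\ge T/8$. At least $T/4$ times $t\le\tau$ qualify, so (14) yields $\bar Y\ge\sqrt{V(\alpha)}/360$.

*Second norm: $\nu_*(p)^2=\|p\|^2/\alpha+\kappa\|p\|_1^2$.* The matrix $K$ is positive semidefinite with constant diagonal $\kappa$, so its entries are at most $\kappa$. Hence $\pi_t\le\sqrt\kappa\,b_{t-1}$. Write $A_t=\sum_\ell c_\ell Q^\ell$. By homogeneity,

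$$\|A_t[t,i]\|^2=\sum_{\ell,\ell'}c_\ell c_{\ell'}(P^{\ell+\ell'})_{ii}\,h_{\ell+\ell'}$$

is deterministic and does not depend on $i$. By (13) and Lemma 5 it is at most $\alpha\kappa$. Thus $\nu_*(A_t[t,i])\le\sqrt{2\kappa}$ and $\Lambda_t(A_t)\le\sqrt{2\kappa}X_t$. Lemma 5 and (14) give

$$\frac{T\kappa}9\le\frac{\tau(\tau+1)}{2T}\kappa\le(9\sqrt2+4)\sqrt\kappa\,T\bar Y,$$

so $\bar Y\ge\sqrt\kappa/153$.

The theorem follows from (7), (8) and (10). ∎

### D.5 All algorithms (Proof of Theorem 4)

A state first visited at time $t\le T$ receives $g_T$ visits in expectation during $[t,t+T]$, by homogeneity and the strong Markov property. A chain makes $2T$ visits in total by time $2T$. So it visits at most $2T/g_T$ distinct states by time $T$ in expectation. With probability at least $1/2$, the algorithm therefore sees at most $q=4mT/g_T$ samples. Note that $q\ge2$.

Let $\theta=\min\{1/(4\sqrt q),\beta D/\sigma\}$. Let $Z\in\{\pm1\}$ have mean $\theta$ or $-\theta$, and put

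$$f(w;Z)=\frac{\sigma\theta}{4D}w^2-\frac\sigma2Zw,\qquad w^0=0.$$

Assumptions 1 and 2 hold, and $w^*=\pm D$. An output with the wrong sign has excess risk at least $\sigma\theta D/4$.

The Kullback–Leibler divergence per sample is at most $3\theta^2$. By Pinsker's inequality, the two laws of at most $q$ samples are within total variation $1/2$. The indices are independent of the data, so under one of the two distributions the sign is wrong with probability at least $1/8$. The expected excess risk is then at least $\sigma\theta D/32$. ∎

## E Iteration Complexity (Proof of Corollary 1)

With $\beta=1$ we have

$$\eta\mathcal K=\frac{\eta T}N\sum_{i,k}\frac1{(1+\gamma_i/\eta)(1+T\delta_{ik})}.$$

At $\eta=\sqrt N/T$ this equals $\Phi(T)/\sqrt N$. Since $\Phi\ge1$, Theorem 1 gives the first claim.

For the second claim, (8) forces $\eta T\ge\sqrt N/(16C)\ge16$. Hence $T\ge\sqrt N/(3C)$ and $\eta\mathcal K\ge(16C)^{-2}\Phi(T)/\sqrt N$. Theorem 2 gives $\Phi(T)=\mathcal O(C^3)$. ∎

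**Table 1.** Since $\Phi$ is nonincreasing, it suffices to evaluate it for $T\ge\sqrt N$. The lazy walk on a torus of fixed dimension $q$ has $1-\mu_k\asymp((k-1)/n)^{2/q}$. For $m=1$ and $q=3,2,1$, this gives respectively

$$\Phi(T)\asymp1+\frac nT,\qquad1+\frac{n\log n}T,\qquad1+\frac n{\sqrt T}.$$

Now let $m,n\ge2$ and $t_H=\mathcal O(n)$, as for i.i.d. sampling and the 3-D torus. Since $(1-\mu_k)/2\le\delta_{ik}\le2$,

$$\Phi(T)\asymp\sum_i\frac1{1+T\gamma_i/\sqrt N}\Big(\frac1{1+T\gamma_i}+\frac nT\Big).$$

- On an expander, $\gamma_i\asymp1$ for $i\ge2$, so $\Phi(T)\asymp1+n/T+N^{3/2}/T^2$.
- On a ring, $\gamma_i\asymp(i-1)^2/m^2$, so $\Phi(T)\asymp1+n/T+m/\sqrt T+N^{5/4}/T^{3/2}$.

Solving $\Phi(T)=\mathcal O(1)$ gives the last column of the table.

## F Decentralized Markov Chain SGDA (Proof of Theorem 5)

Condition on the indices until Step 4. For a sample position $a=(r,k)$, write $r_a=r$, $Z_a=Z_{k(r)}$ and $I_a=\{t\le T:j_t(r)=k\}$. Define

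$$J_{ab}=\sum_{t\in I_a}\sum_{s\in I_b}(P^{|t-s|})_{r_ar_b}.$$

The kernel $(t,s)\mapsto\lambda^{|t-s|}$ is positive semidefinite for $\lambda\in[0,1]$. Diagonalizing $P$ shows that $J\succeq0$, so $\|J\|\le\operatorname{tr}J$. Also $(P^\ell)_{rr}\ge1/m$, which gives $\sum_a|I_a|^2\le m\operatorname{tr}J$.

**Step 1: stability.** Let $\bar g=\mathbb Eg(\cdot;Z)$. For a set $A$ of positions, let $\mathbf u_A^t$ be the run in which $g(\cdot;Z_a)$ is replaced by $\bar g$ for all $a\in A$. All these fields are monotone and $\beta$-Lipschitz. Lemma 3 therefore applies with $\sigma=2L$ and $\rho=(1+4\eta^2\beta^2)^{1/2}$, and $\rho^T\le2$. Using $P^\ell\le2P^{\ell+1}$,

$$\sum_{t\in I_a}\|\mathbf u_A^{t-1}(r_a)-\mathbf u_{A\cup\{b\}}^{t-1}(r_a)\|\le8\eta LJ_{ab}.\tag{15}$$

**Step 2: regret.** Use the convex combination from the proof of Lemma 3. For every $\mathbf u'\in\mathcal W\times\mathcal V$,

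$$\|\mathbf u^t(i)-\mathbf u'\|^2\le\sum_lP_{il}\|\mathbf u^{t-1}(l)-\mathbf u'\|^2-2\eta\langle g(\mathbf u^{t-1}(i);Z_{j_t(i)}),\mathbf u^{t-1}(i)-\mathbf u'\rangle+2\eta^2L^2.$$

By convexity and concavity, the duality gap of $(\bar{\mathbf w},\bar{\mathbf v})$ satisfies

$$mT\cdot{\rm gap}\le\max_{\mathbf u'}\sum_{t,i}\langle\bar g(\mathbf u^{t-1}(i)),\mathbf u^{t-1}(i)-\mathbf u'\rangle.$$

Put $\xi_a=\bar g-g(\cdot;Z_a)$ and $\Xi_a^A=\sum_{t\in I_a}\xi_a(\mathbf u_A^{t-1}(r_a))$. Summing the first inequality over $t$ and $i$ gives

$$mT\cdot{\rm gap}\le\frac{mD^2}{2\eta}+mT\eta L^2+\sum_a\sum_{t\in I_a}\langle\xi_a(\mathbf u^{t-1}(r_a)),\mathbf u^{t-1}(r_a)-\mathbf u^0\rangle+D\Big\|\sum_a\Xi_a^\emptyset\Big\|.\tag{16}$$

**Step 3: the two error terms.** The map $\mathbf u\mapsto\langle\xi_a(\mathbf u),\mathbf u-\mathbf u^0\rangle$ is $2(L+\beta D)$-Lipschitz. It has mean zero at $\mathbf u_{\{a\}}^{t-1}(r_a)$, which does not depend on $Z_a$. By (15), the double sum in (16) has expectation at most $16\eta L(L+\beta D)\operatorname{tr}J$.

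For the last term, (15) gives

$$\|\Xi_a^A-\Xi_a^{A\cup\{b\}}\|\le16\eta\beta LJ_{ab}.$$

We use the two-sample deletion argument from second-moment stability bounds [Bousquet et al., 2020]. If $a\in A$, then $\Xi_a^A$ has mean zero over $Z_a$, while $\Xi_b^A$ does not depend on $Z_a$ for $b\ne a$. Hence, for $a\ne b$,

$$\mathbb E\langle\Xi_a^{\{a\}},\Xi_b^{\{b\}}\rangle=\mathbb E\langle\Xi_a^{\{a\}}-\Xi_a^{\{a,b\}},\ \Xi_b^{\{b\}}-\Xi_b^{\{a,b\}}\rangle\le(16\eta\beta LJ_{ab})^2.$$

Also $\|\Xi_a^{\{a\}}\|\le2L|I_a|$. Replacing each $\Xi_a^\emptyset$ by $\Xi_a^{\{a\}}$ and bounding the second moment of the sum, we get

$$\mathbb E\Big\|\sum_a\Xi_a^\emptyset\Big\|\le16\eta\beta L(\operatorname{tr}J+\|J\|)+2L\Big(\sum_a|I_a|^2\Big)^{1/2}\le32\eta\beta L\operatorname{tr}J+2L\sqrt{m\operatorname{tr}J}.$$

**Step 4: averaging over the indices.** We have $\mathbb E\operatorname{tr}J\le2mT\Gamma$. Thus (16) gives

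$$\Delta^{\rm s}\le\frac{D^2}{2\eta T}+\eta L^2+32\eta L^2\Gamma+96\eta\beta LD\Gamma+3LD\sqrt{\Gamma/T}.$$

The last term is at most $D^2/(2\eta T)+\frac92\eta L^2\Gamma$, and $\Gamma\ge1$. This proves the first claim. The stated stepsize is at most $1/(2\beta\sqrt T)$ and gives $\Delta^{\rm s}=\mathcal O\big((L+\beta D)D\sqrt{\Gamma/T}\big)$. Finally, (3) gives $\Gamma\le4(T+t_{P\otimes H})/(mn)$. ∎
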